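# MINIMAX EXPONENTS FOR THE CONDITIONAL VARIANCE FUNCTION WITH UNKNOWN MEAN AND DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the minimax exponent for estimating a Hölder conditional variance at a point when the mean is unknown and $s$-Hölder. The design is uniform, the responses are bounded, and the $\beta$-mixing coefficients are $O(k^{-\theta})$ with $\theta>1$; no bound on joint densities is assumed. If $\theta\ge2$, the unknown mean is harmless above the same smoothness threshold as for independent data. If $\theta<2$, the threshold is strictly higher and two new exponents appear below it. For a constant variance, the classical threshold $1/4$ becomes $3\theta/(14\theta-4)$. Under $\alpha$-mixing, the lower bound holds for all $\theta>1$ and is shown to be sharp for $\theta\ge2$.

**1. Introduction.** Suppose that $Z_i=(X_i,Y_i)$, $1\le i\le n$, are observed from a strictly stationary process obeying

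$$(1.1)\qquad Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad \mathrm{Var}(\varepsilon_i|X_i)=1.$$

The target is $\sigma^2(x_0)$, and $m$ is a nuisance function. We ask how much smoothness of $m$, and how fast a mixing rate, are needed before ignorance of $m$ stops affecting the rate of estimation.

For time series, Fan and Yao [**8**] showed that a local linear smoother of squared residuals behaves as if $m$ were known, provided that the data are absolutely regular and $m$ has two derivatives. Wang and Tang [**15**] studied a local $M$-estimator under strong mixing. They also take $m$ twice differentiable, and their Assumption 8 forces $\alpha(k)=O(k^{-\theta})$ for some $\theta>2$. Neither paper asks whether such conditions are necessary.

For independent data the question goes back to Hall and Carroll [**9**]. Let $m$ and $\sigma^2$ have Hölder indices $s$ and $\gamma$. Wang et al. [**14**] found, for an equispaced design, that the mean is harmless exactly when $s\ge\gamma/(4\gamma+2)$. Shen et al. [**12**] found the same threshold for random designs, with the rate

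$$(1.2)\qquad n^{-\gamma/(2\gamma+1)}+n^{-4s\gamma/(4s\gamma+2s+\gamma)}.$$

For a constant variance the threshold is $1/4$, as for the quadratic functionals of Bickel and Ritov [**3**] and Robins et al. [**11**]. Aronow and Lopatto [**1**] and Dobriban et al. [**6**] have recently treated rough multivariate designs, again with independent data.

Dependence acts differently on linear and quadratic statistics. Viennet [**13**] showed that summable $\beta$-mixing coefficients preserve the integrated risk rate of density estimators, without conditions on joint densities. Bounds for degenerate $U$-statistics, such as those of Yoshihara [**16**] and Dehling and Wendler [**5**], need faster mixing to give the same order as under independence. These are bounds for particular statistics, and they leave open whether a better estimator could do without the faster mixing.

We show that, for the conditional variance, it cannot. With uniform design, bounded responses and no condition on joint densities, the threshold of [**12, 14**] remains valid if and only if $\theta\ge2$. For $1<\theta<2$ we find the new threshold and the exponents below it under $\beta$-mixing. We know of no earlier lower bound of this kind.

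Section 2 gives the estimator and the assumptions, and Section 3 states the bounds. They are proved in Section 4. Section 5 records what is left open.

**2. Screened pair estimator and assumptions.** Fix $0<s\le1$, $0<\gamma\le\infty$, $\theta>1$ and $x_0\in(0,1)$. The value $\gamma=\infty$ stands for a constant variance. Put

$$a=\frac1{2s},\quad b=\frac1\gamma,\quad \kappa=\Big(\frac1\theta-\frac12\Big)_+,\quad a_0=2+b-\frac{2\kappa}3,\quad s_0=\frac1{2a_0},$$

and define

$$(2.1)\qquad r=r_n=n^{-1/(q+b/\theta)},\qquad q=\begin{cases}2+b,& a\le a_0,\\ (4+3a+2b+2\kappa)/5,& a_0\le a\le 2+b+\kappa,\\ (2+a+b+\kappa)/2,& a\ge 2+b+\kappa.\end{cases}$$

In constructing the estimator we replace $s$ by $\min(s,s_0)$, which does not change $r$. Let

$$h=r^b,\quad \delta_*=r^a,\quad \ell_*=h^{-1/\theta},\quad n_*=n/\ell_*=r^{-q},\quad \eta_*=\min\{1,(n_*\delta_*)^{-1/2}\}.$$

For $s\le s_0$, substitution in (2.1) gives

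$$(2.2)\qquad n_*^2h\delta_*r^{2+\kappa}=\eta_*,\qquad n_*hr^2\ge1,\qquad \eta_*\ge r^{1/6},\qquad n^{-2}\le\delta_*\le hr^{5/3}.$$

Moreover $s_0\le3/10$, $r\ge n^{-1/2}$, and $\eta_*=1$ when $\theta\ge2$.

We first estimate the average of $\sigma^2$ over an interval $W\subset[0,1]$ of length $h$. For each *level* $\delta=h2^{-j}\ge\delta_*$, $j\ge 0$, divide $W$ into $K=h/\delta$ equal cells $A$. Let $\chi_A$ equal $1$ on the left half of $A$, $-1$ on the right half and $0$ elsewhere. The energy of $m$ at this level is

$$Q_\delta=K^{-1}\sum_A\vartheta_A^2,\qquad \vartheta_A=\delta^{-1}\int m\chi_A.$$

If $\theta\ge2$, let $I_1$ and $I_2$ be the first and last $\bar n=\lfloor n/3\rfloor$ indices. If $\theta<2$, put $B=\lceil\sqrt n\rceil$, $J=\lfloor n/(6B)\rfloor$ and $\bar n=JB$. In that case take $3J$ blocks of $B$ consecutive indices, separated by gaps of length $B$, and form groups $I_0,I_1,I_2$ of $J$ blocks each. In both cases let $\lambda=\bar n\delta$ and

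$$S_A=\lambda^{-1}\sum_{i\in I_1}Y_i\chi_A(X_i),\qquad S'_A=\lambda^{-1}\sum_{i\in I_2}Y_i\chi_A(X_i).$$

For $\theta\ge2$ we use the usual split-sample estimator $\widehat Q_\delta=K^{-1}\sum_AS_AS'_A$.

For $\theta<2$ we screen the cells and truncate one of the two factors. Put

$$\eta=\min\{1,\eta_*\delta^s/\sqrt r\},\qquad \ell=\lceil\ell_*(\delta^s/r)^{1/\theta}\rceil,$$

$$T(g)=4\lambda+10g\log n,\qquad \Phi(x)=x\min\{1,x/(\lambda\eta)\}.$$

Let $N_{Aj}$ count the visits to $A$ in the $j$th block of $I_0$, and let $N_A$ count those in all of $I_1$. Define

$$\widehat D_A=1-\lambda^{-1}\sum_{j=1}^J\{N_{Aj}-\Phi(N_{Aj})\},\qquad \mathcal G=\{A:\widehat D_A\le12\eta\log n\},$$

$$(2.3)\qquad \widehat Q_\delta=K^{-1}\sum_{A\in\mathcal G}\widetilde S_AS'_A,\qquad \widetilde S_A=S_A1\{N_A\le T(\ell)\}.$$

The statistic $\widehat D_A$ detects cells that owe much of their probability to long runs of visits. It does so through a shortage of short runs, so no long run needs to be observed.

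Finally, let

$$(2.4)\qquad \widehat V_W=\frac1{nh}\sum_{i=1}^nY_i^21_W(X_i)-\Big\{\frac1{nh}\sum_{i=1}^nY_i1_W(X_i)\Big\}^2-\sum_\delta\widehat Q_\delta.$$

If $\gamma=\infty$, set $\widehat\sigma^2(x_0)=\widehat V_{[0,1]}$. Otherwise let $k_0=\lceil\gamma\rceil-1$, and choose $c_0,\dots,c_{k_0}$ with $p(0)=\sum_ic_i\int_i^{i+1}p$ for all polynomials $p$ of degree at most $k_0$. Set $\widehat\sigma^2(x_0)=\sum_ic_i\widehat V_{W_i}$, where $W_i=x_0+[ih,(i+1)h)$.

The following conditions involve a fixed constant $L>0$.

**Assumption 1.** The process $\{Z_i\}$ is strictly stationary, $X_i$ is uniform on $[0,1]$, and $|Y_i|\le1$.

**Assumption 2.**

(i) $|m(x)-m(x')|\le L|x-x'|^s$ on $[0,1]$.

(ii) If $\gamma<\infty$, the $k_0$th derivative of $\sigma^2$ is $(\gamma-k_0)$-Hölder with constant $L$. If $\gamma=\infty$, then $\sigma^2$ is constant.

**Assumption 3.** The strong mixing coefficients satisfy $\alpha(k)\le Lk^{-\theta}$ for $k\ge1$.

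**Assumption 4.** $\beta(k)\le Lk^{-\theta}$ for $k\ge1$. Here $\beta(k)$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ and the product of their laws.

**Remark 2.1.** As in the assumptions listed in [**15**], nothing is required of the joint density of $(X_0,X_k)$. The proof of [**15**, Lemma 4.1] does, however, use a bound of that type. The processes in our lower bound repeat their values, and the bound is not claimed for classes with uniformly bounded joint densities.

**3. Main results.** Let $\mathcal A$ be the class of processes satisfying Assumptions 1, 2 and 3, and let $\mathcal B$ be the class satisfying Assumptions 1, 2 and 4. Since $\alpha(k)\le\beta(k)$, we have $\mathcal B\subset\mathcal A$. Write

$$r_n^0=n^{-1/(2+b+b/\theta)}.$$

**Theorem 3.1.** *Let $\theta>1$. For every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal B}P\{|T_n-\sigma^2(x_0)|>n^{-\epsilon}r_n\}\ge\tfrac12,$$

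*where the infimum is over all estimators. If $m=0$ is known, the same holds with $r_n^0$ in place of $r_n$.*

**Theorem 3.2.** *The estimator of Section 2 satisfies*

$$\widehat\sigma^2(x_0)-\sigma^2(x_0)=O_p(r_n\log^2n),$$

*uniformly over $\mathcal B$ if $1<\theta<2$, and uniformly over $\mathcal A$ if $\theta\ge2$. If $m$ is known, the rate $r_n^0$ is attainable uniformly over $\mathcal A$ for every $\theta>1$.*

Since $r_n=r_n^0$ exactly when $a\le a_0$, the two theorems give the following.

**Corollary 3.3.** *Over $\mathcal B$, the minimax exponents for known and unknown mean agree if and only if*

$$s\ge s_0=\begin{cases}\dfrac1{4+2/\gamma},&\theta\ge2,\\[2mm] \dfrac3{14+6/\gamma-4/\theta},&1<\theta<2.\end{cases}$$

*Over $\mathcal A$ this condition is necessary for every $\theta>1$ and sufficient for $\theta\ge2$.*

For $\gamma=2$, the smoothness considered in [**15**], the threshold is $1/5$ when $\theta\ge2$ and $3\theta/(17\theta-4)$ when $\theta<2$. For a constant variance, $r_n^0=n^{-1/2}$ for every $\theta>1$, so dependence alone does not slow the rate. Nor does a mean of smoothness $s=1/4$ alone. Together, with $\theta=3/2$, they give $r_n=n^{-15/31}$. As $\theta\to\infty$, (2.1) tends to the exponent of (1.2).

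**4. Lemmas and proofs.** Constants $c,C$ do not depend on $n$, the level or the process, and $n$ is taken large. We use two published results.

*Berbee's coupling* [**2**]. Suppose that the $\beta$-coefficient between $V_i$ and $(V_1,\dots,V_{i-1})$ is at most $\beta$ for every $i$. Then there are independent $V_i^*$, distributed as $V_i$, with $P(V_i\ne V_i^*)\le\beta$.

*The Dehling–Philipp inequality* [**4**]. If $U,V$ take values in the unit ball of a separable Hilbert space, then, with an absolute constant $C$,

$$(4.1)\qquad |E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(\sigma(U),\sigma(V)).$$

The first lemma concerns a Markov chain of the type used by Doukhan, Massart and Rio [**7**]. Let $P=\mu_0+\mu_1+\mu_2$ be a probability law split into nonnegative measures, and mark a point from $\mu_k$ with its *type* $k$. Given $1=\ell_0\le\ell_1\le\ell_2$, let $\nu$ be the normalization of $\sum_k\mu_k/\ell_k$. From a state of type $k$, the chain jumps to a fresh draw from $\nu$ with probability $1/\ell_k$, and otherwise stays put. The marked law $P$ is invariant, since the flows into and out of type $k$ both equal $\mu_k/\ell_k$.

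**Lemma 4.1.** *There is $c=c(\theta,L)>0$ with the following property. If $\|\mu_k\|\le c\ell_k^{-\theta}$ whenever $\ell_k>1$, then the stationary chain satisfies Assumption 4. If these masses also tend to zero, then $n$ observations of the chain can be simulated, within $o(1)$ in total variation, from a Poisson process of intensity $4n\sum_k\mu_k/\ell_k$, by a rule depending only on $n,\ell_1,\ell_2$.*

*Proof of Lemma* 4.1. Take $c\le1/4$, so that $\sum_k\|\mu_k\|/\ell_k\in[1/2,1]$. Start two copies independently from $P$. Give them the same fresh draws and the same uniform variables $U_i$, and let a copy of type $k$ jump when $U_i\le1/\ell_k$.

Let $\ell^+$ be the larger of their two current values of $\ell_k$. The copies merge as soon as $U_i\le1/\ell^+$, and until then $\ell^+$ cannot decrease. If $\ell^+=1$ they merge at once. Before merging, $\ell^+$ therefore takes a value $\ell_1\in(1,\ell_2)$ with probability at most $2\|\mu_1\|$. A state of type 2 occurs with probability at most $2\|\mu_2\|+\ell_1\cdot2\|\mu_2\|/\ell_2\le4\|\mu_2\|$. Failure to merge in $t$ steps requires $t/2$ failures in one of these two phases. Hence

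$$\beta(t)\le4\sum_{k:\ell_k>1}\|\mu_k\|e^{-t/(2\ell_k)}\le C_\theta\,c\,t^{-\theta}.$$

For the second assertion, $P$ is within $o(1)$ of $\nu$, so the initial state may be drawn from $\nu$. The sample is then a function of the $U_i$ and of $n$ independent draws from $\nu$. With probability $1-o(1)$ the Poisson process has at least $n$ points, and in random order they supply these draws. $\square$

Put $\omega(k)=\min\{h,|k|^{-\theta}\}$, so that $\sum_k\omega(k)\le Ch\ell_*$.

**Lemma 4.2.** *For the cells of one level, let $|f_A(x,y)|\le1_A(x)$ and $C_k(A,A')=\mathrm{Cov}(f_A(Z_0),f_{A'}(Z_k))$. Over $\mathcal B$,*

$$(4.2)\qquad \sum_{A,A'}|C_k(A,A')|\le C\omega(k).$$

*Over $\mathcal A$, for all $x_A,y_A$ in the unit ball of a Hilbert space,*

$$(4.3)\qquad \Big|\sum_{A,A'}C_k(A,A')\langle x_A,y_{A'}\rangle\Big|\le C\omega(k).$$

*Proof of Lemma* 4.2. Both left sides are at most $h+h^2$. Because the cells are disjoint, the first is at most $2\beta(|k|)$ for $k\neq0$. For the second, apply (4.1) to $\sum_Af_A(Z_0)x_A$ and $\sum_Af_A(Z_k)y_A$. $\square$

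In particular, over $\mathcal A$, every $f$ with $|f(x,y)|\le1_W(x)$ satisfies

$$(4.4)\qquad \mathrm{Var}\Big\{\frac1{nh}\sum_{i=1}^nf(Z_i)\Big\}\le\frac C{n_*h}\le Cr^2.$$

The same bound holds for averages over one group, also when its blocks are made independent.

**Lemma 4.3.** *Let $1<\theta<2$, let the process belong to $\mathcal B$, and replace the $3J$ blocks by independent copies. For integers $1\le g\le n$,*

$$(4.5)\qquad E\sum_AN_A1\{N_A>T(g)\}\le Cng^{-\theta}.$$

*Moreover, on an event determined by $I_0$ and of probability $1-O(1/n)$, every level satisfies*

$$(4.6)\qquad \frac{\#\mathcal G^c}{K}\le Cr\delta^{-2s},\qquad E(N_A-\lambda)_+\le C\lambda\eta\log n\quad(A\in\mathcal G),$$

*where the expectation is over $I_1$.*

*Proof of Lemma* 4.3. Number the observations of a group consecutively. Concatenating independent blocks preserves the bound on $\beta(k)$. Split $I_1$ into the $g$ residue classes modulo $g$, and apply Berbee's coupling to each class. In expectation, at most $n\beta(g)$ observations are changed.

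The count $N^*$ of a coupled class in a cell is binomial with mean at most $\lambda/g+1$. For $x=T(g)/(2g)$ this gives $E(N^*-x)_+\le Ee^{N^*-x}\le e^2n^{-5}$. Since $K\le n^2$,

$$E\sum_A(N_A-T(g)/2)_+\le n\beta(g)+e^2gKn^{-5}\le Cng^{-\theta}.$$

Now (4.5) follows from $N1\{N>T\}\le2(N-T/2)_+$.

Next let $D_A=E\widehat D_A=J\lambda^{-1}E\Phi(N_{A1})\le1$. We have $0\le x-\Phi(x)\le\lambda\eta$ and $\{x-\Phi(x)\}^2\le\lambda\eta\Phi(x)$. Thus $1-\widehat D_A$ is a sum of independent variables in $[0,\eta]$, with total variance at most $\eta D_A$. There are at most $2n^2$ cells over all levels. By Bernstein's inequality, with probability $1-O(1/n)$ all of them satisfy

$$|\widehat D_A-D_A|\le D_A/2+6\eta\log n.$$

On this event, $D_A\le36\eta\log n$ on $\mathcal G$ and $D_A>\eta$ off $\mathcal G$.

If $\eta=1$, no cell is discarded. If $\eta<1$, then $\eta_*^2=1/(n_*\delta_*)$. Using $\Phi(x)\le x^2/(\lambda\eta)$ and (4.2),

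$$\frac{\#\mathcal G^c}K\le\frac{J(CBh\ell_*+KB^2\delta^2)}{K\lambda^2\eta^2}\le\frac C{\eta^2}\Big(\frac1{n_*\delta}+\frac1J\Big)\le\frac{C\eta_*^2}{\eta^2}=Cr\delta^{-2s}.$$

Here we used $1/J\le Cr\le C\eta_*^2$.

Finally, split each block count $x$ in $I_1$ as $\Phi(x)+\{x-\Phi(x)\}$. The first parts have total mean $\lambda D_A$. The sum of the second parts has mean at most $\lambda$ and variance at most $\lambda^2\eta D_A$. Hence $E(N_A-\lambda)_+\le\lambda(D_A+\sqrt{\eta D_A})$, which gives (4.6). $\square$

*Proof of Theorem* 3.1. We trade a small change of variance for rapid oscillations of the mean, as in [**12, 14**]. Three-point responses and a partition of unity in squares are used as in [**1**], and matching moments of priors goes back at least to [**10**]. The additional step is to disguise the oscillations as a feature of rare long runs, of which the sample contains few.

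*Step 1: known mean.* Fix a small $\epsilon>0$ and put $u=n^{-\epsilon}\sqrt r$. If $\gamma<\infty$, let $W=[x_0-h,x_0+h]$ and $G(x)=G_0((x-x_0)/h)$. Here $G_0$ is smooth and supported in $[-1,1]$, with $0\le G_0\le G_0(0)=1$. If $\gamma=\infty$, let $W=[0,1]$ and $G=1$.

Write $\Delta_z$ for a point mass, and put

$$e_0=\tfrac12(\Delta_1+\Delta_{-1}),\qquad e_1=\tfrac12(\Delta_1-\Delta_{-1}),\qquad e_2=e_0-\Delta_0.$$

For $\tau\in[1/4,1/2]$ and a small function $m$ vanishing off $W$, consider the marginal law

$$(4.7)\qquad P=dx\,\{\Delta_0+me_1+(\sigma^2+m^2)e_2\},\qquad \sigma^2=\tfrac12-\tau u^2G^2.$$

It has conditional mean $m$ and conditional variance $\sigma^2$, and Assumption 2(ii) holds. Let $\mu_0=P|_{W^c}$ and $\ell_1=\max\{1,c_*\ell_*\}$, where $c_*$ is a small constant.

The values of $\sigma^2(x_0)$ at $\tau=1/4$ and $\tau=1/2$ differ by $n^{-2\epsilon}r/4$. The total variation distance between the corresponding laws of the data is at most $\int\sqrt{I(\tau)}\,d\tau$, where $I$ denotes Fisher information. Since $\epsilon$ is arbitrary, Lemma 4.1 and the two-point testing bound reduce the theorem to showing that $\sup_\tau I(\tau)\to0$ for the Poisson process.

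Take first $m=0$, $\mu_1=P|_W$ and $\mu_2=0$. Lemma 4.1 applies, and $I(\tau)\le Cn_*hu^4$. With $r_n^0$ used as $r$, this equals $Cn^{-4\epsilon}$. This proves the assertion for a known mean, and also the case $s\ge s_0$.

*Step 2: the priors.* Assume now that $s<s_0$. For the rest of this proof put

$$\delta=\delta_*,\qquad \eta=n^{-\epsilon}\eta_*,\qquad \rho=\begin{cases}\sqrt r,&\theta<2,\\ n^{-2\epsilon},&\theta\ge2,\end{cases}\qquad f=\frac\rho\eta,\qquad \ell_2=c_*(\rho h)^{-1/\theta}.$$

By (2.2), for small $\epsilon$ we have $u/\rho\to0$, $f\to0$ and $fh/\delta\to\infty$.

Let $\phi_j(x)=G(x)\cos\{\pi(x/\delta-j)/2\}1\{|x/\delta-j|<1\}$ on $[0,1]$. There are $O(h/\delta)$ nonzero such functions, and $\sum_j\phi_j^2=G^2$. Attach a latent state $\zeta_j=(w_j,y_j,\xi_j)$ to each of them, and define

$$m=\sum_j\xi_j\phi_j,\qquad \mu_{2j}=\phi_j\,dx\,\{w_je_0+(\xi_j-y_j)e_1\},$$

$$\mu_2=\sum_j\mu_{2j},\qquad \mu_1=P|_W-\mu_2.$$

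Thus the coefficient of $e_1$ in $\mu_1$ is $\sum_jy_j\phi_j$, and $\mu_{2j}\ge0$ when $|\xi_j-y_j|\le w_j$.

Let $D$ be a large fixed integer and let $\mathcal R$ be the equispaced $D\times D$ grid in $[2\eta,3\eta]\times[-\eta,\eta]$. Lagrange interpolation gives signed measures $\Omega_\pm$ on $\mathcal R$ such that

$$(4.8)\qquad \int p\,d\Omega_\pm=p(0,\pm u)-p(0,0)\quad(\deg p<D),\qquad \|\Omega_\pm\|\le Cu/\eta.$$

Indeed, after rescaling by $\eta$, their weights are increments of fixed polynomials over a distance $u/\eta$. In particular, $\Omega_\pm$ have total mass zero. Let the $\zeta_j$ be independent with law

$$\Pi_\tau=(1-f)\Delta_{(0,0,0)}+f\,\mathrm{Unif}(\mathcal R\times\{-u,u\})+\tau\dot\Pi,$$

$$\dot\Pi=\frac12\sum_\pm\big\{\Delta_{(0,\pm u,\pm u)}-\Omega_\pm\otimes\Delta_{\pm u}\big\}-\Delta_{(0,0,0)}.$$

Since $u/\eta=o(f)$, this is a probability law, and every point of $\mathcal R\times\{-u,u\}$ has mass at least $cf$.

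All states give $\mu_{2j}\ge0$, and the density of $\mu_1$ on $W\times\{-1,0,1\}$ lies in $[1/8,1]$. The function $m$ is bounded by $2u$ and has Lipschitz constant at most $Cu/\delta$. Its $s$-Hölder constant is therefore at most $Cn^{-\epsilon}$. The number of $j$ with $w_j>0$ is binomial with success probability $f$, so $\|\mu_2\|\le C\rho h$ with prior probability tending to one. On that event Lemma 4.1 applies, for small $c_*$, and the chain belongs to $\mathcal B$.

It remains to bound the information $I(\tau)$ of the mixed Poisson process. We may also reveal the label $j$ of each point of type 2, since this can only increase the information.

*Step 3: reduction to one site.* Give each $j$ its own parameter $\tau_j$, both in its prior and in $\sigma^2=1/2-u^2\sum_j\tau_j\phi_j^2$. Let $\mathcal S_j$ be the conditional expectation of the complete-data score for $\tau_j$, given the data and all latent states except $\zeta_j$. The score of the data for $\tau$ is then $E(\sum_j\mathcal S_j\mid\text{data})$.

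Call *local* the points of type 1 in the support of $\phi_j$ and the points of type 2 with label $j$. Given the other latent states, the nonlocal points are independent of $\zeta_j$ and of the local points, and their law is free of $\tau_j$. Hence $\mathcal S_j$ is the score of the conditional law of the local points. It is centered and depends only on these points and on $\zeta_{j\pm1}$. It follows that $\mathcal S_j$ and $\mathcal S_{j'}$ are independent when $|j-j'|\ge3$, and

$$(4.9)\qquad I(\tau)\le5\sum_jE\mathcal S_j^2.$$

*Step 4: the information at one site.* Put

$$\Lambda_1^2=n_*\delta,\qquad \Lambda_2^2=n_*\delta\rho^{1/\theta}/\eta,\qquad \Lambda=\Lambda_1+\Lambda_2.$$

Since $\eta_*\Lambda_1\le1$ and $\rho\le\rho^{1/\theta}\le\eta_*$,

$$(4.10)\qquad \eta\Lambda\le2n^{-\epsilon/2},\qquad \rho\Lambda_1^2\le\Lambda_2^2.$$

Fix the other latent states, write $\zeta_j=(w,y,\xi)$, and let $m_0=m-\xi\phi_j$, so that $|m_0|\le2u$. The part of $\mu_1$ that depends on $(\zeta_j,\tau_j)$ has density

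$$\phi_j(-we_0+ye_1)+(2v_1m_0\phi_j/u+v_2\phi_j^2)e_2,\qquad v_1=u\xi,\quad v_2=\xi^2-\tau_ju^2.$$

Regard $(w,y,\xi,v_1,v_2)$ as five free coordinates. The local intensity is affine in them, and $\xi$ now enters only the part of type 2.

Let $\nu_*$ be the local intensity at one fixed state in $\mathcal R\times\{-u,u\}$ and at the current value of $\tau$. Its density is of order $n_*$ for type 1, and of order $n\eta\phi_j/\ell_2$ for type 2. For an intensity $(1+g)\nu_*$, possibly signed or complex, put

$$F=e^{-\int g\,d\nu_*}\prod_{\text{local points }z}\{1+g(z)\}.$$

For a nonnegative intensity, $F$ is the likelihood ratio. In $L^2$ of the Poisson law with intensity $\nu_*$, we have $\|F\|^2=\exp\int|g|^2d\nu_*$.

A unit change of $w$ or $y$ changes $g$ by at most $C\Lambda$ in $L^2(\nu_*)$. The corresponding bounds are $C\Lambda_2$ for $\xi$, and $C\Lambda_1$ for $v_1$ and $v_2$. By (4.10), $g$ is bounded in $L^2(\nu_*)$ on the box where all five coordinates are at most $3\eta$ in modulus. Since $F$ is entire in the coordinates, Cauchy's estimates apply. On this box, each partial derivative of $F$ has norm at most $C$ times a product with one factor per differentiation: $\Lambda$ for $w$ or $y$, $\Lambda_2$ for $\xi$, and $\Lambda_1$ for $v_1$ or $v_2$.

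The local mixture has density $\bar F=\int F\,d\Pi_\tau\ge cf$, because $F=1$ at the reference state. Therefore

$$(4.11)\qquad E(\mathcal S_j^2\mid\zeta_i,\,i\ne j)\le\frac Cf\,\Big\|\int F\,d\dot\Pi-u^2\int\partial_{v_2}F\,d\Pi_\tau\Big\|^2.$$

Let $z_0=(0,0,0,0,-\tau u^2)$. Taylor expansion in $(w,y)$ to order $D$, together with (4.8), gives

$$\int F\,d\dot\Pi=\frac12\sum_\pm F\big(z_0+(0,0,\pm u,\pm u^2,u^2)\big)-F(z_0)+O((\eta\Lambda)^D).$$

This is the purpose of the construction: on the right side $y=0$, so the oscillation $\pm u$ affects only the points of type 2. Now expand about $z_0$. The first-order terms in $\xi$ and $v_1$ cancel, leaving

$$\int F\,d\dot\Pi=u^2\partial_{v_2}F(z_0)+O\big((u\Lambda_2+u^2\Lambda_1)^2+(\eta\Lambda)^D\big).$$

Under $\Pi_\tau$, the mean distance of the five coordinates from $z_0$ is $O(u+f\eta)=O(\rho)$. Hence

$$\int\partial_{v_2}F\,d\Pi_\tau=\partial_{v_2}F(z_0)+O(\rho\Lambda_1\Lambda).$$

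By (4.10), $u\Lambda_1\le\Lambda_2$ and $\rho\Lambda_1\Lambda\le2\Lambda_2^2$. Since $u^2\Lambda_2^2$ is a fixed power of $n$, we can choose $D$ so that $(\eta\Lambda)^D\le u^2\Lambda_2^2$. The norm in (4.11) is then at most $Cu^2\Lambda_2^2$, and (4.9) yields

$$I(\tau)\le C\,\frac h\delta\,\frac\eta\rho\,u^4\Lambda_2^4=C\,\frac{n_*^2h\delta\,u^4\rho^{2/\theta-1}}\eta.$$

If $\theta<2$, then $\rho^{2/\theta-1}=r^\kappa$, and (2.2) gives $I(\tau)\le Cn^{-3\epsilon}$. If $\theta\ge2$, then $\rho^{2/\theta-1}\le n^{2\epsilon}$, and (2.2) gives $I(\tau)\le Cn^{-\epsilon}$. In both cases the information tends to zero uniformly in $\tau$. $\square$

*Proof of Theorem* 3.2. We may assume $s\le s_0$. By Taylor's formula and the choice of the $c_i$, it is enough to estimate $h^{-1}\int_W\sigma^2$, the resulting bias being $O(r)$. Parseval's identity for the Haar system gives

$$\frac1h\int_W\sigma^2=\frac1hE\{Y^21_W(X)\}-\Big(\frac1h\int_Wm\Big)^2-\sum_\delta Q_\delta+O(\delta_*^{2s}),$$

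and $\delta_*^{2s}=r$. By (4.4), the first two terms of (2.4) have error $O_p(r)$. If $m$ is known, only the first term has to be estimated, and we may use $r_n^0$ as $r$. This proves the last assertion. It remains to treat the $O(\log n)$ levels. Throughout, $f_A(x,y)=y\chi_A(x)$.

*The case $1<\theta<2$.* By Berbee's coupling, the blocks may be taken independent at a cost of $3J\beta(B)\to0$ in probability. Condition on $I_0$ and assume (4.6). Since $|\vartheta_A|\le L\delta^s$, discarding $\mathcal G^c$ changes $Q_\delta$ by $O(r)$. All sums over cells below are restricted to $\mathcal G$.

Given $I_1$, the mean of $\widehat Q_\delta$ is $K^{-1}\sum\vartheta_A\widetilde S_A$. By (4.5), replacing $\widetilde S_A$ by $S_A$ changes it by at most $C\delta^s\ell^{-\theta}/h\le Cr$ in $L^1$. By (4.4), $K^{-1}\sum\vartheta_AS_A$ is within $Cr$ of $K^{-1}\sum\vartheta_A^2$ in $L^2$.

To bound the conditional variance, let $g$ range over $g_0,2g_0,4g_0,\dots$, where $g_0=\lceil\ell_*\rceil$. With the observations of $I_2$ numbered consecutively, put

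$$\Gamma_g(A,A')=\lambda^{-2}\sum_{g/2<|i-i'|\le g}|\mathrm{Cov}(f_A(Z_i),f_{A'}(Z_{i'}))|,$$

where for $g=g_0$ all lags from $0$ to $g_0$ are included. Write

$$t_g=ng^{1-\theta}/\lambda^2,\qquad M_g=(1+\eta g/\lambda)\log^2n.$$

We claim that

$$(4.12)\qquad \sum_{A,A'}\Gamma_g(A,A')\le Ct_g,\qquad \Gamma_g(A,A')\le CM_g,\qquad EN_A^21\{N_A\le T(g)\}\le C\lambda^2M_g.$$

The first bound follows from (4.2). The third follows from (4.6) and the inequality $N^2\le\lambda N+T(N-\lambda)_+$ for $N\le T$.

For the second, bound each covariance by $P(X_i\in A,X_{i'}\in A')+\delta^2$. The terms $\delta^2$ contribute at most $1$. Since $I_1$ and $I_2$ have the same law, we can count pairs in $I_1$. Cut it into consecutive intervals $H$ of length $g$, the last possibly shorter, with counts $N_{A,H}$. The number of pairs of visits to $A$ and $A'$ at lag at most $g$ is at most $\frac32\sum_H(N_{A,H}^2+N_{A',H}^2)$. Also

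$$\sum_HN_{A,H}^2\le\lambda N_A+g(N_A-\lambda)_+.$$

Taking expectations and using (4.6) proves the claim.

We next show that

$$(4.13)\qquad \sum_{A,A'}\Gamma_g(A,A')\,E|\widetilde S_A\widetilde S_{A'}|\le Ct_gM_{\min(g,\ell)}.$$

For $g\ge\ell$, this follows from $|S_A|\le N_A/\lambda$, (4.12) and the Cauchy–Schwarz inequality. For $g<\ell$, use

$$\lambda^2|\widetilde S_A\widetilde S_{A'}|\le N_AN_{A'}\big[1\{N_A,N_{A'}\le T(g)\}+1\{N_A>T(g)\}+1\{N_{A'}>T(g)\}\big].$$

The first term is handled by (4.12) as before, and the last two are symmetric. Expand $N_AN_{A'}1\{N_A>T(g)\}$ as a sum over pairs $(i,i')$.

Summed over all cells, the pairs with $|i-i'|\le g$ have expectation at most $C(2g+1)ng^{-\theta}$, by (4.5). The entrywise bound on $\Gamma_g$ shows that they contribute at most $Ct_gM_g$ to (4.13).

For $|i-i'|>g$, drop the indicator and bound the probability of the pair by $\delta^2+|\mathrm{Cov}(1_A(X_i),1_{A'}(X_{i'}))|$. By (4.2), these covariances sum to at most $Cng^{1-\theta}$, so they also contribute at most $Ct_gM_g$. The terms $\delta^2$ contribute at most $\sum\Gamma_g(A,A')\le Ct_g$. This proves (4.13).

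Summing over $g$, and using $K\lambda=\bar nh$ and $1<\theta<2$, we obtain

$$E\,\mathrm{Var}(\widehat Q_\delta\mid I_1)\le\frac{C\log^2n}{nh^2}\Big(\ell_*^{1-\theta}+\frac{\eta\ell^{2-\theta}}\lambda\Big)\le C\log^2n\,\Big\{\frac1{n_*h}+\frac{\eta(\delta^s/r)^{2\kappa}}{n_*^2h\delta}\Big\}.$$

By (2.2), the first term in braces is at most $r^2$. The second is at most $r^2(\delta/\delta_*)^{s+2s\kappa-1}\le r^2$. Thus $E|\widehat Q_\delta-Q_\delta|\le Cr\log n$, and summation over the levels gives the result.

*The case $\theta\ge2$.* Only $\alpha$-mixing is assumed here, so Berbee's coupling is not available. Put $U=S-\vartheta$, $U'=S'-\vartheta$ and $\Sigma=EUU^T$. Then

$$\widehat Q_\delta-Q_\delta=K^{-1}\langle\vartheta,U+U'\rangle+K^{-1}\langle U,U'\rangle,$$

and the first term is $O(r)$ in $L^2$ by (4.4).

Each entry $C_{k'}(A,A')$ is an inner product $\langle x_A,y_{A'}\rangle$ of centered random variables with $L^2$ norms at most $\sqrt\delta$. By (4.3) and symmetry,

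$$\Big|\sum_{A,A'}C_k(A,A')C_{k'}(A,A')\Big|\le C\delta\,\omega(\max\{|k|,|k'|\}).$$

Since $\theta\ge2$, we have $\sum_{0\le k\le n}(k+1)\omega(k)\le Ch\ell_*^2\log n$. It follows that

$$K^{-2}\,\mathrm{tr}\,\Sigma^2\le\frac{C\log n}{n_*^2h\delta}\le Cr^2\log n.$$

Taking $x_A=y_A$ orthonormal in (4.3) also gives $E\|U\|^2\le CK/(n_*\delta)$.

Let $R^2=K\log^2n/(n_*\delta)$ and $\bar U=U1\{\|U\|\le R\}$, and define $\bar U'$ likewise. By Markov's inequality, with probability $1-O(1/\log n)$ these truncations have no effect at any level. Applying (4.1) to $\bar U\otimes\bar U$ and $\bar U'\otimes\bar U'$ gives

$$K^{-2}E\langle\bar U,\bar U'\rangle^2\le K^{-2}\,\mathrm{tr}\,\Sigma^2+C\Big(\frac{R^2}{nK}\Big)^2\le Cr^2\log n,$$

because $R^2/(nK)\le r^2\log^2n$ by (2.2). Summation over the levels completes the proof. $\square$

**5. Conclusions.** In the setting of Assumptions 1 and 2, the two conditions of [**15**] discussed in the introduction have different amounts of slack. For the purpose of attaining the known-mean exponent with $\gamma=2$, two derivatives of the mean can be reduced to Hölder smoothness $1/5$, and no further. The mixing exponent $2$ is then the exact boundary: for every $1<\theta<2$, all estimators require a smoother mean. Theorem 3.1 applies equally to any larger model, such as one with an unknown design density or unbounded errors.

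Our bounds identify the exponent of $n$ but not subpolynomial factors. The upper bound uses the known design, and for $1<\theta<2$ it also uses absolute regularity. We have not determined whether $\alpha$-mixing, or an unknown rough design, leads to a still slower rate in that range.
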